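# EXPONENTIALLY SMALL ERROR AND SUBEXPONENTIAL TRAINING TIME FOR THE MEAN-FIELD LANGEVIN DYNAMICS UNDER STRUCTURED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean-field Langevin dynamics (MFLD) learns a $k$-sparse parity on anisotropic inputs with classification error $O(d_{\rm eff}/n)$ after $\exp(O(d_{\rm eff}))$ iterations, where $n$ is the sample size and $d_{\rm eff}$ is an effective dimension (Nitanda et al., 2024). We improve both bounds for the same network, loss and update rule. First, the error of the same estimator is exponentially small in $n$. In the spiked model it is $\exp(-\Theta(nd/d_{\rm eff}^2))$ for $d_{\rm eff}\ll n\ll\min\{d,d_{\rm eff}^2\}$, and we prove both the upper and the lower bound. Second, after retuning the temperature and the output scale, $d_{\rm eff}^{1+\delta}$ samples suffice to train a network of polynomial width in $\exp(\tilde O(d_{\rm eff}^{1-\delta/(2k-2)}))$ iterations. This is part of a tradeoff between data and time that extends to polynomial time. Its proof needs no log-Sobolev inequality for the Gibbs measure.

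## 1 INTRODUCTION

This paper is about training the two-layer network

$$f_X(z)=\frac1N\sum_{i=1}^N h_{X^i}(z),\qquad z\in\mathbb R^d,$$

by gradient descent with weight decay and Gaussian noise. The wide limit of this algorithm is the mean-field Langevin dynamics (Mei et al., 2018; Hu et al., 2019). Sparse parity is a standard test of its ability to learn features. On the hypercube, rotation-invariant kernel methods need about $d^k$ samples, whereas MFLD reaches error $O(d/n)$ for every fixed $k$, in time $\exp(O(d))$ (Suzuki et al., 2023).

**MFLD under structured data.** Nitanda et al. (2024, Theorem 1) replaced $d$ by an effective dimension $d_{\rm eff}$, which is small when the informative coordinates have large variance. Their error bound is $O(d_{\rm eff}/n)$, it drops to zero at $n\asymp d_{\rm eff}^2$, and it requires width and time $\exp(O(d_{\rm eff}))$. They also obtained polynomial time from $d\cdot d_{\rm eff}^k$ samples by transforming the inputs, and asked for a finer description of the tradeoff between the two resources.

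Since then, Mousavi-Hosseini et al. (2025) have extended the effective dimension to multi-index regression, Nitanda et al. (2025) have removed the exponential width, and Shang et al. (2026) have proved regression rates of order $d/n$ for spherical MFLD. To our knowledge, neither the $1/n$ classification rate nor the exponential training time at nearly linear sample size has been improved.

Other training procedures have different guarantees. Sign SGD learns isotropic parities from $\tilde O(d^{k-1})$ samples (Kou et al., 2024), and sparse initialization trades samples for width (Edelman et al., 2023). Both use the coordinate basis, while MFLD is rotation equivariant. For $k=2$, SGD needs only $\tilde O(d)$ samples (Glasgow, 2024).

### 1.1 OUR CONTRIBUTIONS

We work in the setting of Theorem 1 of Nitanda et al. (2024), with $k$ fixed.

- **Exponential decay of the error** (Theorem 1). For their estimator and hyperparameters, the sample size needed for error $\epsilon$ grows like $\log(1/\epsilon)$ instead of $1/\epsilon$. This is new even for isotropic inputs.
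- **Subexponential training time** (Theorem 2). Any polynomial surplus of data lowers the power of $d_{\rm eff}$ in the exponent of the running time. In the spiked model, one run achieves both subexponential time and superpolynomially small error (Corollary 2).
- **A matching lower bound** (Theorem 3). In the spiked model, the exponent of Theorem 1 is sharp up to a constant factor.

| result | sample size | width | iterations |
|---|---|---|---|
| Nitanda et al. (2024), Thm. 1 | $\min\{d_{\rm eff}/\epsilon,\ d_{\rm eff}^2\}$ | $\exp(d_{\rm eff})$ | $\exp(d_{\rm eff})$ |
| combined with Nitanda et al. (2025) | $\min\{d_{\rm eff}/\epsilon,\ d_{\rm eff}^2\}$ | polynomial | $\exp(d_{\rm eff})$ |
| Nitanda et al. (2024), Thm. 2 (transformed inputs) | $d\,d_{\rm eff}^k+1/\epsilon$ | $d^3$ | polynomial |
| **Corollary 1** | $d_{\rm eff}+\frac{d_{\rm eff}^2}{d}\log\frac1\epsilon$ | $d_{\rm eff}+\log\frac1\epsilon$ | $\exp(d_{\rm eff})$ |
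| **Theorem 2**, $0\le\vartheta\le1$ | $\epsilon^{-6}d_{\rm eff}^{\min\{1+(2k-2)\vartheta,\ 2+(k-2)\vartheta\}}$ | $n$ | $\exp(d_{\rm eff}^{1-\vartheta})$ |

Table 1: Guarantees for MFLD on the spiked model of Example 1, which includes isotropic data ($d_{\rm eff}=d$). We omit logarithmic factors other than those shown, and polynomial factors in front of exponentials.

## 2 PROBLEM SETTING

**Anisotropic sparse parity.**

**Definition 1.** *Fix $2\le k<d$ and positive $s_1,\dots,s_d$ with $\sum_js_j^2=1$. The coordinates of $z$ are independent, and $z_j$ is uniform on $\{\pm s_j\}$. Put $\xi=(z_1/s_1,\dots,z_k/s_k)$ and $\zeta=(z_{k+1},\dots,z_d)$. The label is $y=\chi(\xi):=\prod_{j\le k}\xi_j$.*

By equivariance, all our results also hold after an unknown rotation of the inputs. They are stated in terms of

$$S=\sum_{j\le k}s_j^{-2},\qquad \rho=\max_{j>k}s_j^2,\qquad \bar\rho=\max_{j\le d}s_j^2 .$$

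The effective dimension $S$ is the quantity $S_{I_k}^2$ of Nitanda et al. (2024). Always $S\bar\rho\ge1$.

**Example 1** (Spiked covariance). The first $k$ variances equal $s^2\asymp d^{\alpha-1}$ and the others equal $\rho\asymp1/d$, where $\alpha\in[0,1)$. Then $S\asymp d_{\rm eff}:=d^{1-\alpha}$ and $\bar\rho\asymp1/S$.

**Example 2** (Power-law decay). If $s_j^2\propto j^{-\alpha}$ with $\alpha\in[0,1)$, then $S\asymp d^{1-\alpha}$ and $\rho\asymp\bar\rho\asymp1/S$.

**Mean-field two-layer network.** A neuron has parameter $x=(w,b,o)\in\mathbb R^{d+2}$ and output

$$h_x(z)=\tfrac{\bar R}{3}\big[\tanh(\langle w,z\rangle+b)+2\tanh o\big],\qquad \bar R\ge1 .$$

As a function of $x$, it is odd, bounded by $\bar R$ and $\bar R$-Lipschitz. Let $f_\mu=\int h_x\,\mu(\mathrm dx)$ and $\ell(m)=\log(1+e^{-m})$. We write $P$ and $P_n$ for population and sample averages, and $L=P_n\ell(yf)$ for the training loss. With $\nu=\mathcal N(0,I_{d+2})$ and temperature $\lambda=1/\beta$, the estimator is

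$$\hat\mu=\arg\min_\mu\ \{L(\mu)+\lambda\,\mathrm{KL}(\mu\|\nu)\},\qquad \hat f=f_{\hat\mu}.$$

Positive constants $c,C$ may change from line to line. They depend only on $k$ and on quantities declared to be fixed.

## 3 MEAN-FIELD LANGEVIN DYNAMICS

The particles start independently from $\nu$ and follow

$$X^i_{\tau+1}=X^i_\tau-\eta\big(N\nabla_{X^i}L(X_\tau)+\lambda X^i_\tau\big)+\sqrt{2\lambda\eta}\,g^i_\tau,\qquad g^i_\tau\sim\mathcal N(0,I).\tag{1}$$

This is update (6) of Nitanda et al. (2024) with $\lambda_1=1/2$. It is the Euler scheme, with step $\gamma=\lambda\eta$, of the diffusion

$$\mathrm dX(t)=-\nabla U(X(t))\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad U(X)=\beta NL(X)+\tfrac12|X|^2 .$$

Let $p_t$ be the law of $X(t)$ given the data, and let $\pi\propto e^{-U}$.

### 3.1 ENERGY DISSIPATION AND DISCRETIZATION

Define $\mathcal I(p)=N^{-1}\mathbb E_p|\nabla\log(p/\pi)|^2$. The next two facts are standard, and Appendix A contains short proofs. The first bound in Proposition 1 underlies the generalization results of Harel et al. (2025). The second is the stationarity guarantee studied by Balasubramanian et al. (2022).

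**Proposition 1.** *If $N\ge\bar R^2$, then $\mathrm{KL}(p_t\|\nu^{\otimes N})\le\beta N$ for all $t$, and $\int_0^\infty\mathcal I(p_t)\,\mathrm dt\le\beta$.*

**Proposition 2.** *Let $N\ge\bar R^2$, $t_*\ge1$, $\epsilon\in(0,1)$ and $\gamma=t_*/T$, where*
$$T\ge C\epsilon^{-2}t_*^2(1+\beta\bar R^2)^2N(d+\beta^2\bar R^2).$$
*There is a coupling under which $X_\tau=X(\tau\gamma)$ for all $\tau\le T$ with probability at least $1-\epsilon$. Moreover, $\mathbb E\|f_{X(t)}-f_{X(\gamma\lfloor t/\gamma\rfloor)}\|_\infty\le\epsilon$ for all $t\le t_*$.*

### 3.2 CONVERGENCE UNDER THE LOGARITHMIC SOBOLEV INEQUALITY

By the Holley–Stroock argument, the conditional law of one particle under $\pi$ satisfies a log-Sobolev inequality with constant $e^{-2\beta\bar R}$. This gives the following.

**Proposition 3** (Nitanda et al., 2025, Lemma 2 and Theorem 1). *If $N\ge\bar R^2$, then*
$$\mathrm{KL}(p_t\|\hat\mu^{\otimes N})\le\tfrac12\beta\bar R^2+\beta N\exp\big(-2e^{-2\beta\bar R}\,t\big).$$

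Existing analyses take $\beta\bar R\gtrsim S$, so this route certifies no time below $e^{\Omega(S)}$, however large the sample is. We therefore ask:

*What do samples beyond $n\asymp S$ buy, in accuracy and in training time?*

## 4 MAIN RESULT: LEARNING BEYOND THE LINEAR SAMPLE SIZE

### 4.1 EXPONENTIAL DECAY OF THE CLASSIFICATION ERROR

As in Nitanda et al. (2024), take $\bar R=k$ and $\beta=AS$, where $A\ge A_0(k)$ is a fixed constant. Put

$$\Lambda=1\ \text{ if }\ \beta\bar R\rho\le\tfrac12,\qquad \Lambda=\log(dS)\ \text{ otherwise}.$$

**Theorem 1.** *There is a constant $m_0>0$ with the following property. Let $\delta\in(0,\frac12)$, $\iota=\log(e/\delta)$ and $n\ge C(S+\iota)$. With probability at least $1-\delta$,*

$$P\big(y\hat f(z)<m_0\big)\le2\exp\Big(-\frac{c\,n}{\Lambda\rho\,(S^2+\iota n)}\Big),$$

*and the left side is zero if $n\ge C\iota S^2$.*

**Corollary 1.** *Fix $\delta$ and let $\epsilon\in(0,\frac12)$. Suppose $n\ge C(S+\Lambda\rho S^2\log\frac1\epsilon)$ and $N\ge C(S+\log\frac1\epsilon)$. For a suitable step size and some $T\le e^{CS}dN\log^2N$, the last iterate of (1) has classification error at most $\epsilon$ with probability at least $1-2\delta$.*

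The proofs are in Appendix B. For fixed $\delta$ the bound reads as follows.

- For isotropic or power-law data, the error is at most $2\exp(-cn/(S\log d))$. The earlier bound was $O(S/n)$ throughout $S\lesssim n\lesssim S^2$.
- For spiked data with $\alpha>0$, it is at most $2\exp(-cnd/d_{\rm eff}^2)$. At $n=Cd_{\rm eff}$, where the earlier bound is a constant, this is already $\exp(-cd^\alpha)$.

An exponent of the second form is known for gradient descent on XOR data with Gaussian noise (Meng et al., 2024).

### 4.2 SUBEXPONENTIAL TRAINING TIME

We now raise both the temperature and the output scale. A parameter $D$ sets the logarithm of the time budget. For a large constant $C_2=C_2(k)$, let

$$M=\frac{C_2D}{\epsilon}\Big(\frac SD\Big)^{k/2},\qquad \kappa=\frac{\epsilon^2}{\bar\rho}\Big(\frac DS\Big)^{k},\qquad \beta=\epsilon\max\{1,\kappa\},\qquad \bar R=\frac M\beta .\tag{2}$$

**Theorem 2.** *Let $\epsilon\in(0,\frac12)$ and $C\log(S/\epsilon)\le D\le S$, and use the parameters (2). Suppose $N\ge Cn\log n$ and*

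$$n\ge n_0:=C\epsilon^{-6}D^2\Big(\frac SD\Big)^k\min\Big\{1,\ \bar\rho\Big(\frac SD\Big)^k\Big\}\log\frac d\epsilon .$$

*For a suitable step size and some $T\le e^{CD}Nd$, the iterate of (1) at a uniformly random $\tau\in\{0,\dots,T-1\}$ satisfies*
$$\mathbb E\,P\big(yf_{X_\tau}(z)\le0\big)\le C\epsilon .$$

**Corollary 2.** *In Theorem 2, fix a sufficiently small constant $\epsilon$ and assume also $N\ge d$. With probability at least $0.9$, the error of $f_{X_\tau}$ is at most $C\exp(-c/(n_0\rho))$.*

The proofs are in Appendix C. They also cover any Boolean function of $\xi$ in place of the parity (Remark 1).

**Tradeoff between samples and time.** In Examples 1 and 2, taking $D=S^{1-\vartheta}$ gives the last row of Table 1.

- For small fixed $\delta>0$, $n=S^{1+\delta}$ samples reduce the time from $\exp(O(S))$ to $\exp(\tilde O(S^{1-\delta/(2k-2)}))$.
- For spiked data with $(1-\alpha)(1+\delta)<1$, the same run has width $d$ and error $\exp(-\Omega(d/n))$. At equal sample size, this improves the error, the width and the time in Theorem 1 of Nitanda et al. (2024) simultaneously.
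- At $D\asymp\log S$, the time is polynomial and $n=\tilde O(S^k)$. This saves a factor $d$ over their transformed algorithm, with no transformation. It does not beat kernel methods, and the width now grows with $k$.

**Idea of the proof.** We do not wait for the dynamics to mix. After time $e^{CD}$ its law is nearly stationary in the sense of Fisher information, so few neurons can still lower their energy by crossing a barrier of height $O(D)$. We show that a constant fraction of the neurons can do so as long as the training residual is large. Drawing conclusions from local stationarity follows Cheng et al. (2023) and Liu et al. (2024). Large output scales were used by Chen et al. (2020) to keep noisy gradient descent in the kernel regime. Here the sample size can be far below the kernel threshold.

## 5 ERROR LOWER BOUND FOR ANISOTROPIC PARITY

**Theorem 3.** *Suppose $s_1=\dots=s_k$ and $s_{k+1}=\dots=s_d$, and use the hyperparameters of Section 4.1. If $CS\le n\le c\min\{d,S^2\}$, then with probability at least $0.9$,*

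$$\exp\Big(-\frac{Cnd}{S^2}\Big)\le P\big(y\hat f(z)\le0\big)\le2\exp\Big(-\frac{cnd}{S^2}\Big).$$

In particular, when $S^2\le d$, this estimator needs $n\asymp S^2$ samples to classify perfectly. The proof, in Appendix D, tilts the uninformative coordinates so that a test point looks to the network like a point of the opposite class.

## 6 CONCLUSION

For MFLD on sparse parity, additional samples reduce the error exponentially, and they can also be exchanged for subexponential training time. Three questions remain. (i) We have no matching lower bound for Theorem 2, and we do not expect the exponent $2k-2$ or the power of $\epsilon$ to be optimal. (ii) We treat $k$ as fixed, whereas the sample bound of Nitanda et al. (2024) is polynomial in $k$. (iii) For isotropic data, we do not know whether both improvements hold in a single run.

## REFERENCES

K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. arXiv:2202.05214, 2022.

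S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

Z. Chen, Y. Cao, Q. Gu, and T. Zhang. A generalized neural tangent kernel analysis for two-layer neural networks. *NeurIPS*, 2020.

X. Cheng, B. Wang, J. Zhang, and Y. Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. arXiv:2306.10506, 2023.

A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B*, 2017.

B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800, 2023.

M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. *ICLR*, 2024.

I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. arXiv:2505.19087, 2025.

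R. Holley, S. Kusuoka, and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.

K. Hu, Z. Ren, D. Šiška, and Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. arXiv:1905.07769, 2019.

Y. Kou, Z. Chen, Q. Gu, and S. Kakade. Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. arXiv:2404.12376, 2024.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849, 2024.

S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

X. Meng, D. Zou, and Y. Cao. Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. *ICML*, 2024.

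A. Mousavi-Hosseini, D. Wu, and M. A. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. *ICLR*, 2025.

A. Nitanda, K. Oko, T. Suzuki, and D. Wu. Improved statistical and computational complexity of the mean-field Langevin dynamics under structured data. *ICLR*, 2024.

A. Nitanda, A. Lee, D. Tan Xing Kai, M. Sakaguchi, and T. Suzuki. Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. arXiv:2502.05784, 2025.

R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.

Z. Shang, T. Wakayama, G. Lecué, and T. Suzuki. The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429, 2026.

T. Suzuki, D. Wu, K. Oko, and A. Nitanda. Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. *NeurIPS*, 2023.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

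——————————— **Appendix** ———————————

## A STANDARD TOOLS AND PROOFS OF PROPOSITIONS 1 AND 2

We use the following facts (Ledoux, 2001; Boucheron et al., 2013).

- **(F1)** $\mathbb E_pF\le\mathrm{KL}(p\|q)+\log\mathbb E_qe^F$. Consequently, $p(B)\le(\mathrm{KL}(p\|q)+\log2)/\log(1/q(B))$.
- **(F2)** Under a $\frac12$-strongly log-concave law, a $1$-Lipschitz function deviates from its mean by $t$ with probability at most $Ce^{-ct^2}$.
- **(F3)** The same bound holds for a convex $1$-Lipschitz function of independent uniform signs (Talagrand). We apply it by writing $\tanh$ as a difference of two convex $1$-Lipschitz functions.
- **(F4)** Any law $p$ can be coupled with the standard Gaussian law $q$ at mean squared distance at most $2\,\mathrm{KL}(p\|q)$ (Talagrand).

*Proof of Proposition 1.* The functional $\mathcal G(p)=\beta\,\mathbb E_pL+N^{-1}\mathrm{KL}(p\|\nu^{\otimes N})$ differs from $N^{-1}\mathrm{KL}(p\|\pi)$ by a constant. Hence $\frac{\mathrm d}{\mathrm dt}\mathcal G(p_t)=-\mathcal I(p_t)$. At initialization, $f_X(z)$ has mean zero and variance at most $\bar R^2/N\le1$. Since

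$$\ell(m)\le\log2-m/2+m^2/8,\tag{3}$$

we get $\mathcal G(p_0)\le\beta$. Both terms of $\mathcal G$ are nonnegative, and the claims follow. $\square$

*Proof of Proposition 2.* The gradient $\nabla U$ is $C(1+\beta\bar R^2)$-Lipschitz, and $|\nabla U(X)-X|\le\beta\bar R\sqrt N$. So the diffusion and the interpolated Euler scheme have second moments at most $CN(d+\beta^2\bar R^2)$. Their increments within one step have second moments at most $C\gamma N(d+\beta^2\bar R^2)$.

By Girsanov's theorem, as in Dalalyan (2017), the KL divergence between the two path laws is at most
$$C(1+\beta\bar R^2)^2\,t_*\gamma N(d+\beta^2\bar R^2)\le\epsilon^2 .$$
Pinsker's inequality gives the coupling. The last claim follows from $\|f_X-f_{X'}\|_\infty\le\bar R|X-X'|/\sqrt N$. $\square$

## B PROOFS OF THEOREM 1 AND COROLLARY 1

Write $x=(\theta,v)$ with $v=(w_j)_{j>k}$, and write functions of $z$ as functions of $(\xi,\zeta)$. Let $\mu^*$ minimize the objective with $P$ in place of $P_n$, and put $f^*=f_{\mu^*}$. Both minimizers are unique and satisfy (Hu et al., 2019)

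$$\hat\mu\propto e^{-\hat W}\nu,\quad \hat W(x)=-\beta P_n[\hat a\,yh_x],\qquad \mu^*\propto e^{-W^*}\nu,\quad W^*(x)=-\beta P[a^*yh_x],\tag{4}$$

where $\hat a=-\ell'(y\hat f)$ and $a^*=-\ell'(yf^*)$. The symmetry argument in the next lemma is due to Suzuki et al. (2023).

**Lemma 1.** *The measure $\mu^*$ is invariant under sign changes of the coordinates of $v$, and $yf^*(z)$ equals a constant $m_*\ge c$.*

*Proof.* Let $T_j$ change the sign of $w_j$. The population objective is invariant under $T_j$ for $j>k$, and under $-T_j$ for $j\le k$. By uniqueness, so is $\mu^*$. Hence $yf^*$ is unchanged when any $z_j$ changes sign, so it is constant.

Let $\nu'$ be $\nu$ with $b$ shifted by $b_0$, $w_1$ shifted by $\pm1/s_1$, and $w_j$ shifted by $1/s_j$ for $2\le j\le k$. Put $\Phi(t)=\mathbb E\tanh(t+\sqrt2g)$ with $g\sim\mathcal N(0,1)$. Then

$$P[yf_{\nu'}]=\pm\tfrac{\bar R}3\,2^{-k}\sum_\xi\chi(\xi)\,\Phi\Big(b_0+\sum_j\xi_j\Big).$$

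If this $k$-th difference vanished for every $b_0$, then $\Phi$ would agree on $2\mathbb Z$ with a polynomial. That is impossible for a bounded, strictly increasing function. So $P[yf_{\nu'}]\ge c$ for a choice of $b_0$ and sign depending only on $k$.

Since $f_\nu=0$, inequality (3) shows that $(1-t)\nu+t\nu'$ has population loss at most $\log2-c$ for a small constant $t$. Its divergence from $\nu$ is at most $CS$. Thus $\ell(m_*)\le\log2-c+C/A$, with $c,C$ independent of $A$. Taking $A_0$ large finishes the proof. $\square$

**Lemma 2.** *Let $\Delta=\mathrm{KL}(\hat\mu\|\mu^*)$. If $n\ge C(S+\iota)$, then with probability at least $1-\delta$,*

$$\Delta\le C\big(S^2/n+S\sqrt{\iota/n}\big),\qquad \chi(\xi)\,\mathbb E_\zeta\hat f(\xi,\zeta)\ge\tfrac34m_*\ \text{ for all }\xi .$$

*Proof.* Put $g=\hat f-f^*$, and let $1_\xi$ be the indicator of the sign pattern $\xi$. For fixed $x$, Hoeffding's lemma shows that $\Gamma(x)=(P_n-P)[1_\xi(h_x-f^*)]$ satisfies $\mathbb E\exp(n\Gamma(x)^2/16\bar R^2)\le\sqrt2$. Integrate over $\mu^*$, then apply Markov's inequality, (F1) and Jensen's inequality. With probability at least $1-\delta$, for all $\xi$,

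$$|(P_n-P)[1_\xi\,g]|\le u:=C\sqrt{(\Delta+\iota)/n}.$$

By Lemma 1, $a^*$ is a constant in $(0,1)$. By (4),

$$\Delta\le\mathrm{KL}(\hat\mu\|\mu^*)+\mathrm{KL}(\mu^*\|\hat\mu)=\beta a^*(P_n-P)[yg]+\beta P_n[(\hat a-a^*)yg].$$

Since $\ell''\ge c$ on $[-\bar R,\bar R]$, we have $(\hat a-a^*)yg\le-cg^2$. Therefore
$$\Delta+c\beta P_ng^2\le2^k\beta u .$$
This gives $nu^2\le C(\beta u+\iota)$, so $u\le C(S/n+\sqrt{\iota/n})$, which proves the bound on $\Delta$. Finally,
$$|\mathbb E_\zeta g(\xi,\zeta)|\le2^k\big(\sqrt{P_ng^2}+u\big)\le C\sqrt u\le m_*/4 .\qquad\square$$

The main step is to show that a neuron drawn from $\mu^*$ hardly notices conditioning on an event of $\zeta$, even an exponentially rare one.

**Lemma 3.** *Assume $\rho\le\frac12$. Fix $\xi$ and a set $B$ of values of $\zeta$ with probability $q>0$. Put $\omega^2=2\rho\log(2/q)$ and*
$$G(x)=\mathbb E_\zeta h_x(\xi,\zeta)-\mathbb E_\zeta[h_x(\xi,\zeta)\mid B].$$
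*Then $\mathbb E_{\mu^*}\exp\big(G^2/(C\Lambda\omega^2)\big)\le C$.*

*Proof.* For a unit vector $e$ and $t>0$, Jensen's inequality gives
$$\exp\big(t\,\mathbb E[|\langle e,\zeta\rangle|\mid B]\big)\le2e^{t^2\rho/2}/q .$$
Hence $\mathbb E[|\langle e,\zeta\rangle|\mid B]\le\omega$. Also $\mathbb E|\langle e,\zeta\rangle|\le\sqrt\rho\le\omega$. So $G(\theta,\cdot)$ is a difference of two convex $C\omega$-Lipschitz functions. Its average over all sign changes of $v$ is zero, because randomizing these signs has the same effect as resampling $\zeta$.

We can write $W^*(x)=\mathbb E_\zeta W_0(w_{1:k},\,b+\langle v,\zeta\rangle,\,o)$ with $|\partial_b^2W_0|\le\beta\bar R$. Thus $\|\nabla_v^2W^*\|\le\beta\bar R\rho$. If this is at most $\frac12$, the law of $v$ given $\theta$ is $\frac12$-strongly log-concave, and $G$ has conditional mean zero by Lemma 1. Then (F2) proves the claim with $\Lambda=1$.

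In general, we first control the large coordinates of $v$. Fix $J\subset\{k+1,\dots,d\}$ and condition on all parameters except $(b,v_J)$. Then $W^*=\mathbb EF(b+Z)$, where $Z=\langle v_J,\zeta_J\rangle$, the function $F$ does not depend on $v_J$, and $|F''|\le\beta\bar R$. The conditional density of $v_J$ is proportional to $e^{-|v_J|^2/2}\Psi(v_J)$, where

$$\Psi(v_J)=\int\exp\big(-\mathbb EF(b+Z)-b^2/2\big)\,\mathrm db .$$

Since $b^2=\mathbb E(b+Z)^2-\mathbb EZ^2$, Jensen's inequality and a translation of $b$ give $\Psi(v_J)\le e^{\rho|v_J|^2/2}\Psi(0)$. Taylor's formula gives $\Psi(v_J)\ge e^{-\beta\bar R\rho|v_J|^2/2}\Psi(0)$. So the density of $v_J$ is at most $(1+\beta\bar R)^{|J|/2}e^{-|v_J|^2/4}$.

Split $v=v'+v''$, where $v''$ keeps the coordinates with $|v_j|>t_0:=C\sqrt{\log(dS)}$. Then

$$\mathbb E_{\mu^*}e^{|v''|^2/8}\le\sum_J\mathbb E_{\mu^*}\prod_{j\in J}1_{\{|v_j|>t_0\}}e^{v_j^2/8}\le\Big(1+\sqrt{1+\beta\bar R}\int_{|t|>t_0}e^{-t^2/8}\,\mathrm dt\Big)^d\le e .$$

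Given $\theta$ and the magnitudes $|v_j|$, the signs of $v$ are uniform by Lemma 1. As a function of these signs, $G(\theta,v')$ is centered and is a difference of convex $Ct_0\omega$-Lipschitz functions, so (F3) applies. The bound $|G(x)|\le|G(\theta,v')|+C\omega|v''|$ and the Cauchy–Schwarz inequality complete the proof. $\square$

*Proof of Theorem 1.* Take a constant $m_0\le m_*/2$ and work on the event of Lemma 2. If $n\ge C\iota S^2$, Pinsker's inequality gives $\|\hat f-f^*\|_\infty\le\bar R\sqrt{2\Delta}\le m_*/2$, which is the last claim.

For $\rho>\frac12$ the displayed bound is trivial when $c$ is small, so assume $\rho\le\frac12$. Fix $\xi$ and let $B=\{\zeta:\chi(\xi)\hat f(\xi,\zeta)<m_*/2\}$, with probability $q>0$. Lemma 2 gives $|\mathbb E_{\hat\mu}G|\ge m_*/4$. Lemma 3 holds for every set $B$, so (F1) yields

$$m_*^2/16\le\mathbb E_{\hat\mu}G^2\le C\Lambda\rho\log(2/q)\,(\Delta+1).$$

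Insert $\Delta+1\le C(S^2/n+\iota)$, solve for $q$, and average over $\xi$. $\square$

*Proof of Corollary 1.* Theorem 1 gives $P(y\hat f<m_0)\le\epsilon/2$. By Hoeffding's and Markov's inequalities, the event
$$\big\{X:\ P(|f_X-\hat f|\ge m_0)>e^{-cN}\big\}$$
has $\hat\mu^{\otimes N}$-probability at most $2e^{-cN}$. At $t_*=e^{2\beta\bar R}\log N$, Proposition 3 gives $\mathrm{KL}(p_{t_*}\|\hat\mu^{\otimes N})\le CS$. By (F1), the event has $p_{t_*}$-probability at most $CS/N\le\delta/2$. Since $e^{-cN}\le\epsilon/2$, it remains to apply Proposition 2 with accuracy $\delta/2$. $\square$

## C PROOFS OF THEOREM 2 AND COROLLARY 2

Put $r=\sqrt{D/S}\le1$. From (2), the bound $S\bar\rho\ge1$ and the assumptions on $n$ and $N$, we have

$$\kappa\le D,\quad \beta\le D,\quad n\ge\frac{C\beta\bar R^2}{\epsilon}\log\frac d\epsilon,\quad N\ge C(1+\beta)\bar R^2\log\frac1\epsilon,\quad (M+1)^n\le e^{N/12}.\tag{5}$$

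For weights $a\in[0,1]^n$ on the sample, define $\bar a=P_na$ and

$$V_a(w,b)=-\tfrac M3P_n[a\,y\tanh(\langle w,z\rangle+b)],\qquad m_a=\tfrac M3P_n[a\,y],\qquad W_a(x)=V_a(w,b)-2m_a\tanh o .$$

Thus $W_a(x)=-\beta P_n[a\,yh_x]$ is odd and $M$-Lipschitz. For a configuration $X$, let $a(X)$ be the vector of residuals $-\ell'(y_jf_X(z^{(j)}))$, rounded up to multiples of $1/M$ and capped at $1$. It lies in a grid of at most $(M+1)^n$ points.

Let $\mathbb V$ be the $(k+2)$-dimensional subspace of the coordinates $w_1,\dots,w_k,b,o$, and let $x_{\mathbb V}$ be the projection of $x$ onto it. Put $K=C_1\sqrt D$ and $H=20K^2$, where $C_1=C_1(k)$ is large and is fixed before $C_2$.

**Definition 2.** *A point $x$ is $a$-mobile if $|x_{\mathbb V}|\le K$ and there is $e\in\mathbb V$ with $|e|\le3K$ such that*

$$W_a(x+e)\le W_a(x)-H,\qquad \max_{0\le t\le1}W_a(x+te)\le W_a(x)+2^{k+7}H .$$

*A configuration $X$ is active if at least $N/100$ of its particles are $a(X)$-mobile.*

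### C.1 NEARLY STATIONARY LAWS ARE RARELY ACTIVE

The following is a path argument in the style of Holley et al. (1989), applied to one particle at a time.

**Lemma 4.** *Every smooth positive density $p$ satisfies $p(X\text{ is active})\le\epsilon+e^{CD}\mathcal I(p)$.*

*Proof.* Let $X^{i,e}$ be $X$ with particle $i$ translated by $e$. Let $\mathcal E$ be a $(1/M)$-net of the ball of radius $3K$ in $\mathbb V$. We can take $\log|\mathcal E|\le C\log(S/\epsilon)$.

Since $0\le\ell''\le\frac14$, moving one particle changes $\beta NL$ by the increment of $W_{a(X)}$, up to $\beta\bar R^2/(2N)\le1$ from the linearization and $2$ from the rounding of $a$. Rounding $e$ to $\mathcal E$ costs at most $1$. For a mobile particle, the quadratic part of $U$ increases by at most $7.5K^2$ along the path. So if particle $i$ is mobile, then for some $e\in\mathcal E$ the configuration belongs to

$$E_{i,e}=\Big\{X:\ U(X^{i,e})\le U(X)-D,\ \ \max_{0\le t\le1}U(X^{i,te})\le U(X)+CD\Big\}.$$

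For $\psi=\sqrt{p/\pi}$ we have

$$\psi(X)^2\le2\psi(X^{i,e})^2+2|e|^2\int_0^1|\nabla_i\psi(X^{i,te})|^2\,\mathrm dt .$$

On $E_{i,e}$ we have $\pi(X)\le e^{-D}\pi(X^{i,e})$ and $\pi(X)\le e^{CD}\pi(X^{i,te})$. Multiply by $\pi(X)$, integrate over $E_{i,e}$, and use the translation invariance of Lebesgue measure:

$$p(E_{i,e})\le2e^{-D}+\tfrac92K^2e^{CD}\,\mathbb E_p|\nabla_i\log(p/\pi)|^2 .$$

Sum over $e$, average over $i$, and apply Markov's inequality to the fraction of mobile particles. The assumption $D\ge C\log(S/\epsilon)$ ensures $200|\mathcal E|e^{-D}\le\epsilon$. $\square$

### C.2 A LARGE RESIDUAL FORCES ACTIVITY

Fix $a$ with $\bar a\ge\epsilon$. Call $x$ *regular* if $|x_{\mathbb V}|\le K$ and $P_n[a|\langle w,z\rangle|]\le20\bar a$. The regular set is symmetric under $x\mapsto-x$. Its $\nu$-measure is at least $0.9$, by Markov's inequality and the bound $\nu(|x_{\mathbb V}|>K)\le e^{-D}/20$.

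For $u\in\mathbb R^k$, let $w[u]$ be $w$ with $u_j/s_j$ added to $w_j$ for each $j\le k$. Then $\langle w[u],z\rangle=\langle w,z\rangle+\langle u,\xi\rangle$. For regular $x$ and $0\le t\le r$, define

$$Q_t(x)=\{(w[u],b',o):\ |u|_\infty\le t,\ |b'|\le K\}.$$

This is a convex subset of $x+\mathbb V$ that contains $x$ and lies within distance $3K$ of it. On this set, $W_a-V_a$ is constant.

**Lemma 5.** *If $x$ is regular, the oscillation of $V_a$ on $Q_r(x)$ is at least $2^{k+7}H$.*

*Proof.* Let $U_1,\dots,U_k$ be independent and uniform on $[-1,1]$, and put

$$\Phi(t)=\bar a^{-1}P_n\Big[a\,\mathbb E\tanh\Big(\langle w,z\rangle+t+r\sum_jU_j\Big)\Big].$$

In the sum below, substitute $\sigma_j\to\sigma_j\xi_j$ separately for each sample. This produces a factor $\chi(\xi)=y$, which cancels the label and leaves a $k$-th central difference:

$$2^{-k}\sum_{\sigma\in\{\pm1\}^k}\chi(\sigma)\,V_a(w[r\sigma],t)=-\tfrac M3\,\bar a\,r^k\,\Phi^{(k)}(t).\tag{6}$$

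At least half of the weight $a$ lies on samples with $|\langle w,z\rangle|\le40$. Hence $\Phi'(0)\ge c_1:=\frac12\cosh^{-2}(40+k)$.

Put $t_1=2k^2/c_1$ and $\upsilon=\max_{|t|\le t_1}|\Phi^{(k)}(t)|$. Since $|\Phi|\le1$, its Taylor polynomial of degree $k-1$ at $0$ is bounded by $1+\upsilon t_1^k$ on $[-t_1,t_1]$. Markov's inequality for polynomials gives $c_1\le k^2(1+\upsilon t_1^k)/t_1$, so $\upsilon\ge t_1^{-k}$.

Take $C_1\ge t_1+k$. The coefficients in (6) sum to zero, so the oscillation is at least $cM\epsilon r^k=cC_2D$. It remains to choose $C_2$ large. $\square$

**Remark 1.** This is the only place in Appendix C where the label must be a parity. For a general Boolean label $y=\sum_{J\subset[k]}\hat y_J\prod_{j\in J}\xi_j$, form the sum in (6) once for each $J$, applying the shift $r\sigma_j$ to the bias whenever $j\notin J$. Combining these sums with coefficients $\hat y_J$ gives the same right side, because $y^2=1$. Since $\sum_J|\hat y_J|\le2^{k/2}$, the lemma still holds.

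**Lemma 6.** *The set of $a$-mobile points has $\nu$-measure at least $0.45$.*

*Proof.* Let $x$ be regular. By Lemma 5, there is a segment from $x$ inside $Q_r(x)$ along which $|W_a-W_a(x)|$ reaches $H$. Stop at the first such point $x+e$. If $W_a$ has decreased, then $x$ is mobile. If it has increased, then $-x$ is mobile with displacement $-e$, because $W_a$ is odd. The claim follows from the symmetry of $\nu$. $\square$

Lemma 6 suffices when $\beta$ is small. For larger $\beta$ we need the exceptional set to be exponentially small. Let $\hat\Sigma=P_n[zz^\top]$, and let $\kappa_0$ be a large constant.

**Lemma 7.** *Suppose $\kappa>\kappa_0$ and $\|\hat\Sigma\|\le6\bar\rho$. There is a set $\mathcal O_a$ with $\nu(\mathcal O_a^c)\le e^{-c\kappa}$ such that:*

*(i) if $|m_a|\le17H$, every $x\in\mathcal O_a$ is mobile;*

*(ii) if $|m_a|>17H$, every $x\in\mathcal O_a$ with $\mathrm{sign}(m_a)\,o\le2$ is mobile.*

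*Proof.* Let $\Gamma(w,t)=V_a(w,t)-\mathbb E_\nu V_a(\cdot,t)$ and $\varphi(w)=\sup_t|\Gamma(w,t)|$. Define $\mathcal O_a$ as the set of regular points with $\varphi(w)\le H$.

For any function $q$ on the sample, $|P_n[qz]|^2\le\|\hat\Sigma\|P_nq^2$. So $\varphi$ is $CM\sqrt{\bar\rho}$-Lipschitz. Since $\Gamma(w,t)\to0$ as $|t|\to\infty$, the Gaussian Poincaré inequality gives

$$\mathbb E_\nu\varphi\le\int\mathbb E_\nu|\partial_t\Gamma(w,t)|\,\mathrm dt\le CM\sqrt{\bar\rho}\int\big(\mathbb E\tanh''(g+t)^2\big)^{1/2}\mathrm dt\le CM\sqrt{\bar\rho},$$

where $g\sim\mathcal N(0,1)$. As $H^2/(M^2\bar\rho)\asymp\kappa>\kappa_0$, (F2) gives $\nu(\varphi>H)\le e^{-c\kappa}$.

The function $\bar a^{-1}P_n[a|\langle w,z\rangle|]$ has mean at most $1$ and is $\sqrt{6\bar\rho/\epsilon}$-Lipschitz. So regularity fails with probability at most $e^{-D}+Ce^{-c\epsilon/\bar\rho}\le e^{-c\kappa}$. This proves the bound on $\nu(\mathcal O_a^c)$.

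(i) All inputs have norm $1$, so $\mathbb E_\nu V_a(\cdot,t)=-m_a\,\mathbb E\tanh(g+t)$. Hence $\sup_t|V_a(w,t)|\le20H$ for $x\in\mathcal O_a$. The substitution used for (6) shows that, for all $u$ and $b'$,

$$2^{-k}\sum_\sigma V_a(w[\sigma\odot u],b')=2^{-k}\sum_\sigma V_a(w,\,b'+\langle\sigma,u\rangle)\le20H,\tag{7}$$

where $\odot$ is the coordinatewise product.

The maximum of $|V_a|$ on $Q_t(x)$ is continuous in $t$. It is at most $20H$ at $t=0$, and at least $2^{k+6}H$ at $t=r$ by Lemma 5. Choose $t$ at which it equals $60\cdot2^kH$. If $V_a$ is positive at the maximizer, then (7) shows that $V_a\le-40H$ at one of its sign changes. In either case, $Q_t(x)$ contains a point with $V_a\le-40H$. The segment from $x$ to this point stays in $Q_t(x)$, so $x$ is mobile.

(ii) Move $o$ to $3\,\mathrm{sign}(m_a)$. Then $W_a$ decreases monotonically, by at least $34H(\tanh3-\tanh2)>H$. $\square$

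**Lemma 8.** *For every $t$, the probability, over the data and $X\sim p_t$, that $\bar a(X)\ge\epsilon$ and $X$ is not active is at most $C\epsilon$.*

*Proof.* Call this event $\mathcal B$. Suppose first that $\kappa\le\kappa_0$. Lemma 6, Hoeffding's inequality and a union bound over the grid give
$$\nu^{\otimes N}(\mathcal B)\le(M+1)^ne^{-N/3}\le e^{-N/4}.$$

Now suppose $\kappa>\kappa_0$. Then $\beta\bar R^2\ge S^2\bar\rho$, so $n\bar\rho\ge C\log(d/\epsilon)$ by (5). The matrix Chernoff bound (Tropp, 2012) gives $\|\hat\Sigma\|\le6\bar\rho$ except with probability $d\,2^{-6n\bar\rho}\le\epsilon$. Assume this bound.

We claim that on $\mathcal B$, more than $N/100$ particles lie outside $\mathcal O_a$, where $a=a(X)$. Suppose not. Since $X$ is not active, Lemma 7(i) forces $|m_a|>17H$. By symmetry, take $m_a>17H$. By Lemma 7(ii), at least $98\%$ of the particles have $o>2$. Then, for every $z$,

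$$f_X(z)\ge\tfrac{\bar R}3\big[2(0.98\tanh2-0.02)-1\big]\ge\bar R/4 .$$

So every positive example has weight at most $e^{-\bar R/4}+1/M$. This gives $m_a\le\beta+1\le2D$, a contradiction.

By the claim and a union bound,
$$\nu^{\otimes N}(\mathcal B)\le(M+1)^n\,2^Ne^{-c\kappa N/100}\le e^{-c'\kappa N}.$$

In both cases $\log(1/\nu^{\otimes N}(\mathcal B))\ge c\beta N/\epsilon$. Proposition 1 and (F1) now give $p_t(\mathcal B)\le C\epsilon$. $\square$

### C.3 GENERALIZATION

*Proof of Theorem 2.* Let $t$ be uniform on $[0,t_*]$. Lemmas 4 and 8 and Proposition 1 give

$$\mathbb E\,\bar a(X(t))\le C\epsilon+e^{CD}\beta/t_*\le C\epsilon$$

for a suitable $t_*=e^{O(D)}$. Since $1_{\{m\le1\}}\le-4\ell'(m)$, it follows that $\mathbb EP_n(yf_{X(t)}\le1)\le C\epsilon$.

We pass to the population by subsampling neurons (Schapire et al., 1998) and applying a PAC-Bayes bound (Catoni, 2007). Let $f'$ be the average of the first $N'=\lceil32\bar R^2\log(2/\epsilon)\rceil\le N$ neurons. The particles are exchangeable given the data. By Hoeffding's inequality for sampling without replacement, $|f'-f_{X(t)}|>\frac14$ has probability at most $\epsilon$ at each training or test point. By superadditivity of relative entropy and Proposition 1, the law of these $N'$ particles has divergence at most $2\beta N'$ from $\nu^{\otimes N'}$.

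For fixed neurons, let $q=P(yf'\le\frac34)$ and $\hat q=P_n(yf'\le\frac34)$. The expectation of $e^{n(q/2-\hat q)}$ over the sample is at most $1$. So (F1) and (5) give, for the trained neurons,

$$\mathbb Eq\le2\,\mathbb E\hat q+4\beta N'/n\le C\epsilon .$$

Therefore

$$\mathbb E\,P\big(yf_{X(t)}\le\tfrac12\big)\le C\epsilon.\tag{8}$$

Finally, apply Proposition 2 and put $\tau=\lfloor t/\gamma\rfloor$. Then $\|f_{X_\tau}-f_{X(t)}\|_\infty\le\frac14$ with probability at least $1-5\epsilon$. Since $\beta$, $\bar R$ and $1/\epsilon$ are all $e^{O(D)}$, the required $T$ is at most $e^{CD}Nd$. $\square$

*Proof of Corollary 2.* Let $\mathbf W$ be the $N\times d$ matrix of input weights of $X(t)$. By (F4) and Proposition 1, $\mathbb E\|\mathbf W\|_{\rm op}\le\sqrt N+\sqrt d+\sqrt{2\beta N}$. For a small constant $\epsilon$, Markov's inequality and (8) show that the following hold together with probability at least $0.9$:

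$$\|\mathbf W\|_{\rm op}^2\le C(1+\beta)N,\qquad P\big(yf_{X(t)}\le\tfrac12\big)\le2^{-k-1},\qquad \|f_{X_\tau}-f_{X(t)}\|_\infty\le\tfrac14 .$$

For each $\xi$, the function $f_{X(t)}(\xi,\cdot)$ is a difference of convex functions whose squared Lipschitz constants are at most $\bar R^2\|\mathbf W\|_{\rm op}^2/N\le Cn_0$. By (F3), it deviates from its mean by $\frac18$ or more with probability at most $q=Ce^{-c/(n_0\rho)}$. We may assume $q<\frac12$.

At least half of the inputs with pattern $\xi$ have margin above $\frac12$, so their mean margin exceeds $\frac38$. A mistake of $f_{X_\tau}$ requires $yf_{X(t)}\le\frac14$, and hence has probability at most $q$. $\square$

## D PROOF OF THEOREM 3

Write $s^2=k/S$ for the informative variance. The assumptions make $1/S$, $S/d$, $n/d$ and $n/S^2$ as small as we wish. In particular $\rho\asymp1/d$ and $\Lambda=1$, so the upper bound follows from Theorem 1 with $\delta=0.05$. We work on the corresponding event of Lemma 2.

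**Step 1: a direction that the sample does not see.** With probability at least $0.95$,

$$\Big\|\sum_{i\le n}t_i\zeta^{(i)}\Big\|_1\ge c\sqrt d\,|t|\qquad\text{for all }t\in\mathbb R^n .$$

Indeed, for a unit vector $t$ the left side has mean at least $(d-k)\sqrt{\rho/2}$, by Khintchine's inequality. Its largest deviation over unit vectors has expectation at most $4\sqrt{\rho nd}$, by symmetrization and contraction.

By duality, the image of the unit cube under $u\mapsto(\langle u,\zeta^{(i)}\rangle)_{i\le n}$ contains the Euclidean ball of radius $c\sqrt d$. So there is $u\in\mathbb R^{d-k}$ with

$$\langle u,\zeta^{(i)}\rangle=-2s^2\xi^{(i)}_1\ \text{ for all }i,\qquad \|u\|_\infty^2\le\frac{Cn}{dS^2}\le\frac\rho4 .$$

Fix $\xi$ with $\xi_1=1$, and let $\xi'$ be $\xi$ with its first sign changed. The difference between $(s\xi,\zeta+u)$ and $(s\xi',\zeta)$ is orthogonal to every training input. By (4), the component of $w$ along such a direction is standard Gaussian under $\hat\mu$. Hence, for all $\zeta$,

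$$|\hat f(\xi,\zeta+u)-\hat f(\xi',\zeta)|\le\bar R\sqrt{4s^2+|u|^2}\le C\sqrt{1/S+n/S^2}\le m_*/8.\tag{9}$$

**Step 2: realizing the shift on the hypercube.** Let $Q$ be the product law on $\{\pm\sqrt\rho\}^{d-k}$ with mean $u$. Its divergence from the law of $\zeta$ is at most $|u|^2/\rho\le Cnd/S^2$.

The coordinates of $\zeta'\sim Q$ and of $\zeta+u$ have equal means. Their variances differ by $u_j^2$, and their centered values are bounded by $2\sqrt\rho$. Lindeberg's replacement argument gives

$$|\mathbb Eh_x(\xi,\zeta')-\mathbb Eh_x(\xi,\zeta+u)|\le C\min\big\{1,\ \|u\|_\infty^2|v|^2+\rho^{3/2}\|v\|_3^3\big\}\le C\big(\|u\|_\infty^2|v|^2+\sqrt\rho\,\|v\|_3\big).$$

Comparing objective values with $\nu$ gives $\mathrm{KL}(\hat\mu\|\nu)\le\beta$. By (F4), $\mathbb E_{\hat\mu}|v|^2\le Cd$ and $\mathbb E_{\hat\mu}\|v\|_3\le C(d^{1/3}+\sqrt S)$. Therefore

$$|\mathbb E\hat f(\xi,\zeta')-\mathbb E\hat f(\xi,\zeta+u)|\le C\big(n/S^2+d^{-1/6}+\sqrt{S/d}\big)\le m_*/8.\tag{10}$$

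**Step 3: change of measure.** Since $\chi(\xi')=-\chi(\xi)$, Lemma 2 together with (9) and (10) gives $\chi(\xi)\,\mathbb E_Q\hat f(\xi,\zeta')\le-m_*/2$. As $|\hat f|\le\bar R$, the set $B=\{\zeta:\chi(\xi)\hat f(\xi,\zeta)<0\}$ has $Q(B)\ge m_*/(2\bar R)$.

By (F1), its probability under the true law of $\zeta$ is at least $\exp(-C(1+nd/S^2))$. The pattern $\xi$ has probability $2^{-k}$, and $nd/S^2\ge1$. This proves the lower bound. $\square$
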